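# Tracking the Best Linear Predictor without Projecting

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster and Warmuth turned the static loss bound of gradient descent into a shifting bound by projecting the weight vector onto a ball after every trial. We ask which streams of instances make this projection necessary, and how much it saves. We answer the question for instances emitted by a stationary hidden Markov chain. The factor lost by omitting the projection equals, up to absolute constants, the *sector constant* of the chain observed on the time scale of the learning rate. This constant measures how far the chain is from being reversible in time.

In particular, on every reversible source plain gradient descent already satisfies the shifting bound in expectation, up to a constant factor. There is no dependence on the mixing time, the covariance of the instances, the dimension or the number of trials. For cyclic passes through $m$ instances with step size $\lambda$, the projection saves a factor $\Theta(1+\lambda m)$ in the worst case. For every chain, the matching lower bound needs only three dimensions.

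**Keywords:** on-line learning, shifting, projection, gradient descent, Markov chain, sector condition

## 1. Introduction

We work in the on-line model of linear regression. In trial $t=1,\dots,\ell$ the learner holds a weight vector $w_t\in\mathbb R^n$. It sees an instance $x_t$ of Euclidean norm at most one, then an outcome $y_t$, and it pays $(w_t\cdot x_t-y_t)^2$. The gradient descent algorithm GD, also called LMS, starts at $w_1=0$ and sets

$$w_{t+1}=w_t-\lambda\,(w_t\cdot x_t-y_t)\,x_t,\qquad 0<\lambda\le 1 .$$

Its total loss $L(\mathrm{GD})$ is compared with the loss $L(U)=\sum_t(u_t\cdot x_t-y_t)^2$ of a *schedule* $U=\langle u_1,\dots,u_\ell\rangle$. The path length of the schedule is $P=\sum_{t<\ell}\|u_t-u_{t+1}\|$.

The algorithm C-GD of Herbster and Warmuth (2001) follows each update with a projection onto the ball of radius $\gamma$. For $\lambda=1/2$, their Theorem 14 says that every schedule in this ball satisfies

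$$L(\text{C-GD})\le 2L(U)+2\|u_\ell\|^2+4\gamma P. \tag{1}$$

The projection is there because the cost of a shift contains the term $w_{t+1}\cdot(u_t-u_{t+1})$. Without it, the same argument gives only a bound quadratic in $P$. Yet LMS is routinely used for tracking with no projection. What must a stream of instances do before the projection becomes necessary?

For Markov sources, the answer is that the stream must be irreversible. Slow mixing and ill-conditioning are harmless by themselves. We call the worst-case factor lost by omitting the projection the *price* of a chain, and we determine it up to absolute constants for every chain and every step size (Theorem 3). Figure 1 lists some consequences.

| Chain that emits the instances | Price |
|---|---|
| reversible, including i.i.d. instances | $\Theta(1)$, and at most $9/4$ if $\lambda\le1/2$ |
| relaxation time $t_{\rm rel}$ | $O(1+\lambda t_{\rm rel})$ |
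| last $k$ states of a reversible chain | $O(1+\lambda k)$ |
| cycle of length $m$ | $\Theta(1+\lambda m)$ |
| any chain with $m$ states | $O(m)$ |

*Figure 1: The price of omitting the projection.*

Our upper bounds allow arbitrary outcomes. Unlike (1), they hold in expectation, for a schedule chosen independently of the instances. For i.i.d. instances the schedule may also react to the past.

The bounds linear in path length that we know of, and that need no excitation condition, all modify the algorithm. They project (Zinkevich, 2003; Kivinen et al., 2006; Zhang et al., 2018; Bartos et al., 2025), shrink the weights (Kivinen et al., 2004), or use parameter-free methods that cost logarithmic factors (Jacobsen and Cutkosky, 2023; Jacobsen et al., 2025).

The tracking theory of unmodified LMS (Widrow et al., 1976; Guo and Ljung, 1995; Guo et al., 1997) assumes persistent excitation and weak dependence, and its constants deteriorate as either weakens. Without excitation the weights can drift far away (Sethares et al., 1986). For estimating a fixed target from Markovian data, a dependence on the mixing time is unavoidable in general (Nagaraj et al., 2020). We know of no earlier bound of the form (1) for plain GD that is free of the smallest covariance eigenvalue, even for i.i.d. instances.

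Section 2 states the main theorem and reduces it to a deterministic linear system. Section 3 treats reversible sources. Section 4 proves the upper and lower bounds for general chains, and Section 5 derives the applications.

## 2. Shifting bounds for Markov sources

Let $Q$ be an irreducible transition matrix on a finite set, with stationary distribution $\pi$. A *source driven by $Q$* runs the chain $s_1,s_2,\dots$ from $s_1\sim\pi$. Given the states, it draws the instances independently, each $x_t$ from a distribution on the unit ball determined by $s_t$. The learner does not see the states.

For a fixed schedule, let $L_0$ be the loss of GD on the noise-free outcomes $y_t=u_t\cdot x_t$. Put $\beta=\lambda(2-\lambda)$ and $T_t=I-\lambda x_tx_t^{\top}$. Then

$$\beta\,(e\cdot x_t)^2\le\|e\|^2-\|T_te\|^2, \tag{2}$$

with equality if $\|x_t\|=1$. With (2) as the progress inequality, Theorem 10 of Herbster and Warmuth gives $\beta L(\text{C-GD})\le\gamma^2+2\gamma P$ on all noise-free sequences. We measure GD against this bound.

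**Definition 1** *The number $\operatorname{price}(Q,\lambda)$ is the least $c$ such that*

$$\beta\,\mathbb E L_0\le c\,(\gamma^2+2\gamma P)$$

*for all $n$, $\ell$ and $\gamma>0$, all sources driven by $Q$, and all schedules in the ball of radius $\gamma$.*

### Definition and properties of the sector constant

Regard $Q$ as an operator on $L^2(\pi)$. Its adjoint $R=Q^*$ is the time-reversed chain, and $Q$ is *reversible* if $R=Q$. The following notion is familiar from central limit theorems for Markov processes (Varadhan, 1995; Komorowski et al., 2012).

**Definition 2** *The sector constant $K(Q)$ is the least $K\ge1$ such that, for all real $g$ and $g'$,*

$$|\langle (I-Q)g,g'\rangle|\le K\,\langle (I-Q)g,g\rangle^{1/2}\langle (I-Q)g',g'\rangle^{1/2}.$$

Observing each state with probability $\lambda$ gives the chain

$$Q_\lambda=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}Q^j .$$

**Theorem 3** *There is an absolute constant $C$ such that, for every $Q$ and every $\lambda\in(0,1]$,*

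$$\tfrac12K(Q_\lambda)\le\operatorname{price}(Q,\lambda)\le C\,K(Q_\lambda).$$

From now on $K=K(Q_\lambda)=K(R_\lambda)$. The form $\langle(I-R_\lambda)g,g'\rangle$ is unchanged by adding constants to its arguments. On functions of mean zero its symmetric part is an inner product, by irreducibility. In that inner product the form is represented by $I+J$ with $J$ skew-symmetric. Hence

$$K=\sqrt{1+\tau^2},\qquad\text{where }\tau=\|J\|.$$

A change of variables will be useful. Put $G=I-R$ and

$$a(g,g')=\langle Gg,g'\rangle+\tfrac{1-\lambda}{\lambda}\langle Gg,Gg'\rangle .$$

The operator $Z=\lambda I+(1-\lambda)G$ is invertible and satisfies $(I-R_\lambda)Z=G$. Therefore $\lambda\,a(g,g')=\langle(I-R_\lambda)Zg,Zg'\rangle$. For real or complex $g$ write

$$a(g)=\operatorname{Re}a(g,g)=\tfrac12\left(\|g\|^2-\|Rg\|^2\right)+\left(\tfrac1\lambda-\tfrac12\right)\|Gg\|^2 . \tag{3}$$

For real and for complex functions respectively, we obtain

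$$|a(g,g')|\le K\sqrt{a(g)a(g')},\qquad |\operatorname{Im}\langle Gg,g\rangle|\le\tau\,a(g), \tag{4}$$

and $\tau$ is the least constant in the second inequality. Both inequalities extend to vector-valued functions by summing over coordinates. Equation (3) also gives

$$\|Gg\|^2\le2\lambda\,a(g). \tag{5}$$

### An overview of the proof technique

We first remove the noise, using linearity and the static analysis of Cesa-Bianchi et al. (1996).

**Lemma 4** *For all instances, outcomes and schedules,*

$$\sqrt{L(\mathrm{GD})}\le\tfrac{2}{2-\lambda}\sqrt{L(U)}+\sqrt{L_0}.$$

*In particular, $L(\mathrm{GD})\le2L(U)+9L_0$ if $\lambda\le1/2$.*

**Proof** The prediction errors are linear in the outcomes. It therefore suffices to bound the errors $\epsilon_t=\nu_t-w_t\cdot x_t$ of a run on the outcomes $\nu_t=y_t-u_t\cdot x_t$. In that run $\|w_{t+1}\|^2-\|w_t\|^2\le2\lambda\epsilon_t\nu_t-\beta\epsilon_t^2$. Summing and applying Cauchy–Schwarz gives $\|\epsilon\|\le\frac2{2-\lambda}\|\nu\|$. For the last statement use $(b+b')^2\le\frac98b^2+9b'^2$. ∎

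Now consider the noise-free run. Put $u_0=0$, $\Delta_t=u_t-u_{t+1}$ and $e_t=w_t-u_t$. Then $e_1=\Delta_0$ and $e_{t+1}=T_te_t+\Delta_t$.

As in the theory of jump linear systems (Costa et al., 2005), we condition on the current state. Let $H=L^2(\pi;\mathbb R^n)$, and identify vectors with constant functions. Define operators on $H$ by

$$(Nf)(s)=\lambda\,\mathbb E[x_tx_t^\top\mid s_t=s]\,f(s),\qquad M=I-N,\qquad A=RM .$$

Then $0\preceq N\preceq\lambda I$ and $\|A\|\le1$.

**Lemma 5** *Let $f_0=0$ and $f_{t+1}=Af_t+\Delta_t$. Then*

$$\beta\,\mathbb EL_0+\mathbb E\|T_\ell e_\ell\|^2\le q_\ell:=\sum_{t=0}^{\ell-1}\left(2\langle\Delta_t,f_{t+1}\rangle-\|\Delta_t\|^2\right),$$

*with equality if all instances are unit vectors.*

**Proof** Summing (2) and regrouping gives

$$\beta L_0+\|T_\ell e_\ell\|^2\le\sum_{t=0}^{\ell-1}\left(\|e_{t+1}\|^2-\|e_{t+1}-\Delta_t\|^2\right)=\sum_{t=0}^{\ell-1}\left(2\Delta_t\cdot e_{t+1}-\|\Delta_t\|^2\right).$$

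Given $s_t$, the variables $e_t$, $x_t$ and $s_{t+1}$ are independent. By induction, $f_t(s)=\mathbb E[e_t\mid s_t=s]$. Now take expectations. ∎

Thus the expected loss is governed by first moments. For a reversible chain we diagonalize and bound one mode at a time. For a general chain we show that the conditional mean of the weights cannot travel far without a corresponding loss. This replaces the bound on the weights that the projection provides. For the lower bound we turn irreversibility into a slow rotation of the error, and move the target in resonance with it.

## 3. Reversible sources

Here the bound needs no radius. Each shift is weighted by the size of the predictors at the time it occurs:

$$V(U)=\|u_1\|^2+\sum_{t=1}^{\ell-1}\left(\|u_t\|+\|u_{t+1}\|\right)\|u_t-u_{t+1}\| .$$

For schedules in the ball of radius $\gamma$ we have $V(U)\le\gamma^2+2\gamma P$.

**Lemma 6** *Let $b_0=0,b_1,\dots,b_\ell$ be real, and put $\delta_t=b_t-b_{t+1}$. The sum $\sum_{j,t=0}^{\ell-1}\alpha^{|t-j|}\delta_j\delta_t$ is nonnegative for $\alpha\in[-1,1]$. For $\alpha\in[0,1]$ it is at most $2\sum_t(|b_t|+|b_{t+1}|)\,|\delta_t|$.*

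**Proof** Let $\alpha\ge0$. Cut $\{0,\dots,\ell-1\}$ into blocks by cutting between each pair of neighbors independently with probability $1-\alpha$. Then $j$ and $t$ share a block with probability $\alpha^{|t-j|}$, so the sum equals

$$\mathbb E\sum_{\text{blocks }I}\Big(\sum_{t\in I}\delta_t\Big)^2\ \ge0 .$$

Replacing $\delta_t$ by $(-1)^t\delta_t$ gives nonnegativity for $\alpha<0$.

The function $\theta(b)=b|b|$ satisfies

$$\tfrac12(b-b')^2\le|\theta(b)-\theta(b')|\le(|b|+|b'|)\,|b-b'| .$$

Apply the first inequality to the two ends of each block, then the triangle inequality, and then the second inequality to each step. ∎

**Theorem 7** *If $Q$ is reversible and $\lambda\le1/2$, then every fixed schedule satisfies $\beta\,\mathbb EL_0\le\frac94V(U)$.*

**Proof** The operator $S=M^{1/2}QM^{1/2}$ is a self-adjoint contraction. Since $Q$ fixes constants, all $c,c'\in\mathbb R^n$ and $k\ge0$ satisfy

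$$\langle c',A^kc\rangle=\langle M^{-1/2}c',\,S^{k+1}M^{-1/2}c\rangle .$$

Let $(\xi_i)$ be an orthonormal eigenbasis of $S$, with eigenvalues $\alpha_i$. As $f_{t+1}=\sum_{j\le t}A^{t-j}\Delta_j$, we get

$$q_\ell=\sum_i\alpha_i\sum_{j,t}\alpha_i^{|t-j|}\langle\xi_i,M^{-1/2}\Delta_j\rangle\langle\xi_i,M^{-1/2}\Delta_t\rangle .$$

By Lemma 6, the terms with $\alpha_i\le0$ are nonpositive. For the other indices define $(Wc)_i=\sqrt{\alpha_i}\,\langle\xi_i,M^{-1/2}c\rangle$. Lemma 6 with $b_t=(Wu_t)_i$, followed by Cauchy–Schwarz in $i$, gives

$$q_\ell\le2\sum_{t=0}^{\ell-1}\left(\|Wu_t\|+\|Wu_{t+1}\|\right)\|W\Delta_t\|\le2\|W\|^2\,V(U).$$

Finally, $\max(\alpha,0)\le(1+\alpha)^2/4$ and $\frac12I\preceq M\preceq I$. Hence

$$\|Wc\|^2\le\tfrac14\|(I+S)M^{-1/2}c\|^2=\tfrac14\|(M^{-1/2}+M^{1/2})c\|^2\le\tfrac98\|c\|^2 .$$

Lemma 5 completes the proof. ∎

## 4. Computing the price

Theorems 8 and 9 below are the two halves of Theorem 3.

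**Theorem 8** $\operatorname{price}(Q,\lambda)\le CK$ *for an absolute constant $C$.*

We first set up a system indexed by all integers. We then prove three claims and combine them.

The quantity $q_\ell$ is a polynomial in $N$. By continuity, we may replace $N$ with $(1-\epsilon)N+\epsilon\lambda I$ when bounding it, and so assume $\|A\|<1$. Every square-summable sequence $u=(u_t)_{t\in\mathbb Z}$ in $\mathbb R^n$ then determines a unique square-summable solution of $f_{t+1}=Af_t+\Delta_t$. Put

$$D(f)=\|f\|^2-\|Af\|^2,\qquad q(u)=\sum_tD(f_t).$$

Thus $q$ is a nonnegative quadratic form. If $u$ is our schedule extended by zeros, regrouping the sum shows that $q(u)=q_{\ell+1}$. By Lemma 5, applied with one extra trial, it suffices to bound $q(u)$.

Let $h_t=f_t+u_t$, which plays the role of the weight vector, and let $B=I-A$. Then $h_{t+1}-h_t=-Bf_t$ and $D(f_t)=\|h_t-u_t\|^2-\|h_{t+1}-u_t\|^2$. Consequently

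$$q(u)=2\sum_t\langle u_t,h_{t+1}-h_t\rangle . \tag{6}$$

We need a second nonnegative quadratic form,

$$\mathcal E(f)=\langle Nf,f\rangle+a(Mf).$$

Write $g=Mf$. Since $D(f)=\langle(2N-N^2)f,f\rangle+\|g\|^2-\|Rg\|^2$, we have

$$\langle Nf,f\rangle+\|g\|^2-\|Rg\|^2\le D(f)\le2\mathcal E(f),\qquad\|Nf\|^2\le\lambda\langle Nf,f\rangle . \tag{7}$$

Also $Bf=Nf+Gg$. With $g'=Mf'$, this gives

$$\langle Bf,f'\rangle=\langle Nf,f'\rangle+\langle Gg,g'\rangle+\langle Gg,Nf'\rangle .$$

By (3), (4), (5) and (7), the three terms are at most $1$, $K+1$ and $\sqrt2$ times $\sqrt{\mathcal E(f)\mathcal E(f')}$ in absolute value. Hence, for real $f$ and $f'$,

$$|\langle Bf,f'\rangle|\le5K\sqrt{\mathcal E(f)\mathcal E(f')},\qquad\|Bf\|\le2\sqrt{\mathcal E(f)} . \tag{8}$$

The first claim will handle the rapidly varying part of a schedule.

**Claim 1** $q(u)\le4\lambda\sum_t\|u_t\|^2$.

**Proof** The range of $G$ is orthogonal to the constants, so (6) reads $q(u)=-2\sum_t\langle u_t,Nf_t\rangle$. By (7), $\sum_t\|Nf_t\|^2\le\lambda q(u)$. Apply Cauchy–Schwarz. ∎

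In general $\mathcal E$ is not bounded by a multiple of $D$, as periodic chains show. Such a bound does hold in total for slowly varying schedules. Let $\hat u(\omega)=\sum_tu_te^{-i\omega t}$ for $\omega\in[-\pi,\pi]$, and put $\omega_0=\lambda/(8K)$.

**Claim 2** *If $\hat u$ vanishes outside $[-\omega_0,\omega_0]$, then $\sum_t\mathcal E(f_t)\le13\,q(u)$.*

**Proof** With $z=e^{i\omega}$ we have $(z-A)\hat f=(1-z)\hat u$. By Parseval's identity, it suffices to prove $\mathcal E(f)\le13D(f)$ whenever $|\omega|\le\omega_0$ and $(z-A)f$ is a constant function.

Put $g=Mf$ and $r=Nf$, and let a tilde denote subtraction of the mean under $\pi$. The hypothesis says that $z(\tilde g+\tilde r)=R\tilde g$, that is,

$$Gg=(1-z)\tilde g-z\tilde r . \tag{9}$$

Take the inner product with $\tilde g$, and apply (4) to the imaginary part:

$$|\sin\omega|\,\|\tilde g\|^2\le K\,a(g)+\|r\|\,\|\tilde g\| .$$

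Put $b=|1-z|\,\|\tilde g\|$. We have $|1-z|\le\omega_0$ and $|\sin\omega|\ge\frac34|1-z|$. Multiplying the last display by $|1-z|$ therefore gives

$$\tfrac34b^2\le\tfrac\lambda8a(g)+\|r\|\,b\le\tfrac\lambda8a(g)+\|r\|^2+\tfrac14b^2 .$$

By (9) and (7),

$$\|Gg\|^2\le2b^2+2\|r\|^2\le\tfrac\lambda2a(g)+6\lambda\langle Nf,f\rangle .$$

Substituting this into (3) yields $a(g)\le\|g\|^2-\|Rg\|^2+12\langle Nf,f\rangle$. The claim now follows from (7). ∎

The third claim takes the place of the projection. It is an averaged relative of the displacement inequalities for products of projections (Sakai, 1995; Kirchheim et al., 2009). Its proof tests the evolution equation against a transform in time of its own solution, a device known from parabolic equations (Kaplan, 1966).

**Claim 3** *Let $I=\{t_0,\dots,t_1\}$ and $\mathcal E_I=\sum_{t\in I}\mathcal E(f_t)$. Suppose that $\|u_t\|\le\gamma$ on $I$ and $\sum_{t_0\le t<t_1}\|\Delta_t\|\le\gamma$. Then*

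$$\sum_{t\in I}\langle u_t,h_{t+1}-h_t\rangle\le22\gamma^2+44\gamma\sqrt{K\mathcal E_I}.$$

**Proof** We bound first the variance of $f_t$ over $I$, and then its oscillation.

Let $k=|I|$, let $\bar f$ be the average of $f_t$ over $I$, and let $\sigma^2=\frac1k\sum_{t\in I}\|f_t-\bar f\|^2$. Put $\psi_t=\sum_{j=t_0}^t(f_j-\bar f)$. Since $\psi_{t_1}=0$, summation by parts gives

$$\sum_{t\in I}\langle h_t,f_t-\bar f\rangle=\sum_{t\in I}\langle Bf_t,\psi_t\rangle .$$

The left side equals $k\sigma^2+\sum_{t\in I}\langle u_t-u_{t_0},f_t-\bar f\rangle$, which is at least $k(\sigma^2-\gamma\sigma)$. Each $\psi_t$ is a combination of the $f_j$, $j\in I$, with coefficients in $[-1,1]$. By (8), the right side is therefore at most

$$5K\Big(\sum_{j\in I}\sqrt{\mathcal E(f_j)}\Big)^2\le5Kk\,\mathcal E_I .$$

Hence $\sigma\le\gamma+\sqrt{5K\mathcal E_I}$.

Fix a lag $1\le j\le k/2$, and put $d_t=f_{t+j}-f_t$ for $t_0\le t\le t_1-j$. There are at least $k/2$ such indices, and $\sum_t\|d_t\|^2\le4k\sigma^2$. Some index $t^*$ therefore has $\|d_{t^*}\|\le3\sigma$. Moreover,

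$$d_{t+1}=Ad_t+(\Delta_{t+j}-\Delta_t),$$

and the norms of the added terms sum to at most $2\gamma$. For $t\ge t^*$ this gives $\|d_t\|\le3\sigma+2\gamma$. For $t<t^*$, backward induction with $\|d_t\|^2=\|Ad_t\|^2+D(d_t)$ gives

$$\|d_t\|\le\Big(\|d_{t^*}\|^2+\sum_{i=t}^{t^*-1}D(d_i)\Big)^{1/2}+2\gamma\le3\sigma+\sqrt{8\mathcal E_I}+2\gamma .$$

The last step uses $D(d_i)\le2D(f_{i+j})+2D(f_i)$ and (7). In both cases $\|d_t\|\le5\gamma+10\sqrt{K\mathcal E_I}$.

Any two points of $I$ are joined by at most two such lags. Passing from $f$ to $h$ adds at most $\gamma$. By (8), the step from $t_1$ to $t_1+1$ adds at most $2\sqrt{\mathcal E_I}$. Thus

$$\|h_{t+1}-h_{t_0}\|\le11\gamma+22\sqrt{K\mathcal E_I}\qquad(t\in I).$$

The claim follows from the identity

$$\sum_{t\in I}\langle u_t,h_{t+1}-h_t\rangle=\langle u_{t_1},h_{t_1+1}-h_{t_0}\rangle+\sum_{t_0\le t<t_1}\langle\Delta_t,h_{t+1}-h_{t_0}\rangle .\qquad∎$$

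**Proof of Theorem 8** The extended schedule $u$ has path length at most $P'=P+2\gamma$. We split it into a slow part and a remainder.

Let $\chi(\omega)$ be proportional to $\cos(\pi\omega/\omega_0)$ for $|\omega|\le\omega_0/2$ and zero elsewhere, with $\frac1{2\pi}\int\chi^2=1$. Let $\phi_j$ be the square of its $j$th Fourier coefficient, which is real. Parseval's identity for $\chi$ and $\chi'$ gives

$$\sum_j\phi_j=1,\qquad\sum_jj^2\phi_j=(\pi/\omega_0)^2 .$$

Also $\hat\phi$ is a multiple of $\chi*\chi$, so it vanishes outside $[-\omega_0,\omega_0]$.

The convolution $v=\phi*u$ stays in the ball of radius $\gamma$ and has path length at most $P'$. Furthermore,

$$\sum_t\|u_t-v_t\|\le P'\sum_j|j|\phi_j\le\pi P'/\omega_0 .$$

Since $\|u_t-v_t\|\le2\gamma$, Claim 1 gives $q(u-v)\le64\pi K\gamma P'$.

Any finite stretch of time can be split greedily into at most $r=1+P'/\gamma$ intervals, within each of which $v$ has path length at most $\gamma$. Sum Claim 3 for $v$ over these intervals, apply Cauchy–Schwarz and Claim 2, and let the stretch grow to $\mathbb Z$. By (6),

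$$q(v)\le44\gamma^2r+88\gamma\sqrt{13Kr\,q(v)} .$$

Hence $q(v)\le(88+13\cdot88^2)K\gamma^2r$, where $\gamma^2r=3\gamma^2+\gamma P$. Finally, $q(u)\le2q(v)+2q(u-v)$. This proves the theorem with $C=10^6$, a value we have not tried to optimize. ∎

A product of projections can rotate a vector while hardly shortening it (see Kopecká and Paszkiewicz, 2015). We now show that every irreversible chain produces such a rotation on average, at $\tau$ times the rate of shortening.

**Theorem 9** $\operatorname{price}(Q,\lambda)\ge(K+\tau)/2$. *It suffices to use one unit instance in $\mathbb R^3$ for each state.*

**Proof** If $\tau=0$, use a single unit instance $x$ and $u_t=\gamma x$. Then $\beta L_0\to\gamma^2$, so the price is at least $1$.

Let $\tau>0$. Take an invariant plane of $J$ on which its norm is attained. Let $\varphi_1,\varphi_2$ be a basis of this plane, orthonormal for the symmetric part of the form. The matrix $\Phi_{ij}=\langle\varphi_i,(I-R_\lambda)\varphi_j\rangle$ has diagonal entries $1$ and off-diagonal entries $\tau$ and $-\tau$. One of the vectors $\gamma(1,\pm i)$ is thus an eigenvector of $\Phi$ with eigenvalue $1-i\tau$. Call it $c$, and identify it with $(c,0)\in\mathbb C^3$.

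For small $\epsilon>0$ and $\varphi=(\varphi_1,\varphi_2)$, put

$$x(s)=\Big(\epsilon\varphi(s),\sqrt{1-\epsilon^2\|\varphi(s)\|^2}\Big),\qquad z=e^{i\lambda\epsilon^2K},\qquad u_t=\operatorname{Re}(z^tc).$$

The schedule moves on a circle of radius $\gamma$, in steps of length $\gamma|1-z|$.

*The long-run loss.* The functions $\varphi_1,\varphi_2,1$ are linearly independent, so the instances span $\mathbb R^3$ when $\epsilon$ is small. By (2), the product of the $T_t$ along any path that visits all states has norm less than one. By irreducibility, $\mathbb E\|T_{t+k}\cdots T_{t+1}\|^2$ then decays geometrically in $k$.

It follows that $\mathbb E\|e_t\|^2$ is bounded and $A^k\to0$. Therefore $f_t-\operatorname{Re}(z^tF)\to0$, where

$$(z-A)F=(1-z)c. \tag{10}$$

The case of equality in Lemma 5, averaged over $t$, gives

$$\lim_{\ell\to\infty}\frac{\beta\,\mathbb EL_0}{\gamma^2+2\gamma P}=\frac{\operatorname{Re}\langle(1-z)c,\,zF\rangle-\gamma^2|1-z|^2}{2\gamma^2|1-z|}. \tag{11}$$

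*The limit $\epsilon\to0$.* Write $F=(p+\epsilon^2p',\epsilon\zeta)$. Here $p\in\mathbb C^2$ is constant, $p'$ is a $\mathbb C^2$-valued function of mean zero, and $\zeta$ is a scalar function. Split (10) into the mean of its first two coordinates, their centered part, and its third coordinate. Divide these by $\lambda\epsilon^2$, $\epsilon^2$ and $\epsilon$ respectively.

The result is a square linear system for $(p,p',\zeta)$. As $\epsilon\to0$, its coefficients converge to those of

$$iK(p+c)+\mathbb E_\pi[\rho\varphi]=0,\qquad Gp'+\lambda R\big(\rho\varphi-\mathbb E_\pi[\rho\varphi]\big)=0,\qquad\zeta=R(\zeta-\lambda\rho),$$

where $\rho=\varphi\cdot p+\zeta$.

The third equation has the unique solution $\zeta=-R_\lambda(\varphi\cdot p)$. The first then reads $(iK+\Phi)p=-iKc$, and $iK+\Phi$ is invertible. The second determines $p'$, since $G$ is invertible on functions of mean zero. The limiting system is thus nonsingular, so the solutions converge, and

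$$p\to\frac{-iK}{1+i(K-\tau)}\,c .$$

Only $p$ enters (11). Since $\|c\|^2=2\gamma^2$ and $(1-z)/|1-z|\to-i$, the right side of (11) tends to

$$\frac K{1+(K-\tau)^2}=\frac{K+\tau}2,$$

where we used $K^2=1+\tau^2$. ∎

## 5. Applications

Combining Lemma 4 with Theorems 7 and 8 gives bounds of the form (1).

**Corollary 10** *Let $\lambda\le1/2$, let the instances come from a source driven by $Q$, and let the outcomes be arbitrary. Every fixed schedule with $\max_t\|u_t\|\le\gamma$ satisfies*

$$\mathbb EL(\mathrm{GD})\le2\,\mathbb EL(U)+\frac{9CK}{\beta}\,(\gamma^2+2\gamma P).$$

*If $Q$ is reversible and $\lambda=1/2$, then $\mathbb EL(\mathrm{GD})\le2\,\mathbb EL(U)+27\,V(U)$, and $\mathbb EL_0\le3V(U)$.*

GD has no radius parameter, so one run satisfies these bounds for every $\gamma$.

We next estimate $K$ for the chains of Figure 1. Following Chatterjee (2023), let $t_{\rm rel}$ be the norm of $(I-Q)^{-1}$ on functions of mean zero. The decomposition into cycles used for part (d) is a standard way to verify a sector condition (Komorowski et al., 2012).

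**Proposition 11**

*(a) $K=1$ if and only if $Q$ is reversible.*

*(b) $K\le1+2\lambda t_{\rm rel}$.*

*(c) For the deterministic cycle of length $m\ge2$, $\tau=\frac\lambda{2-\lambda}\cot\frac\pi m$.*

*(d) For every chain with $m\ge2$ states, $K\le1/\sin\frac\pi m\le m/2$.*

*(e) If the state consists of the last $k$ states of a reversible chain, then $K\le2+7\lambda k$.*

**Proof** (a) The skew part of $a$ is that of $G$, which vanishes exactly when $R=Q$.

(b) For $g$ of mean zero, (5) gives $|\langle Gg,g\rangle|\le t_{\rm rel}\|Gg\|^2\le2\lambda t_{\rm rel}\,a(g)$. Now use $K\le1+\tau$.

(c) The Fourier basis diagonalizes $a$. By (3), the ratio in (4) at the eigenvalue $e^{i\omega}\neq1$ of $R$ is $\frac\lambda{2-\lambda}|\cot\frac\omega2|$. This is largest at $\omega=2\pi/m$.

(d) The stationary flow $\pi(s)R_\lambda(s,s')$ is a nonnegative combination of simple cycles, each of length at most $m$. So $\langle(I-R_\lambda)g,g\rangle$ is a nonnegative combination of the corresponding forms of these cycles. Loops contribute zero. By (c) with $\lambda=1$, every other cycle satisfies $|\operatorname{Im}|\le\cot(\pi/m)\operatorname{Re}$. Hence $\tau\le\cot(\pi/m)$.

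(e) Put $b=\|Gg\|$ and $g_1=R^{k-1}g$, and consider the seminorm $[g]=(\operatorname{Re}\langle Gg,g\rangle)^{1/2}$. We have $\|g-g_1\|\le kb$ and $\|G(g-g_1)\|\le2b$. Hence

$$[g_1]\le[g]+[g-g_1]\le\sqrt{a(g)}+\sqrt{2k}\,b .$$

The function $g_1$ depends only on the oldest entry of the state. On such functions $R$ acts as the underlying chain, which is self-adjoint. So $\langle Gg_1,g_1\rangle$ is real. The inequality $1-\alpha^{k-1}\le k(1-\alpha)$ on $[-1,1]$ also gives

$$\|(I-Q^{k-1})g_1\|^2\le2\operatorname{Re}\langle(I-R^{k-1})g_1,g_1\rangle\le2k\,[g_1]^2 .$$

Now write

$$\langle Gg,g\rangle=\langle Gg,g-g_1\rangle+\langle Gg,(I-Q^{k-1})g_1\rangle+\langle Gg_1,g_1\rangle .$$

The imaginary part is at most $3kb^2+b\sqrt{2k\,a(g)}$ in absolute value. By (5), this is at most $(6\lambda k+2\sqrt{\lambda k})\,a(g)\le(1+7\lambda k)\,a(g)$. ∎

Part (e) covers the tapped delay line of adaptive filtering, however slowly its reversible input mixes. Part (c) and Theorem 9 show that the projection cannot be dropped from (1) for arbitrary instances, even in $\mathbb R^3$ and with larger constants.

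### 5.1 An extension to schedules that react to the past

For independent instances, the schedule may be chosen by an adversary who watches the learner.

**Theorem 12** *Let $\lambda\le1/2$ and let the instances be i.i.d. If each $u_t$ is a bounded function of $x_1,\dots,x_{t-1}$, then $\beta\,\mathbb EL_0\le12\,\mathbb EV(U)$.*

**Proof** Let $\Sigma=\mathbb E\,x_tx_t^\top$ and $M=I-\lambda\Sigma$. Define random vectors by $f_0=0$ and $f_{t+1}=Mf_t+\Delta_t$. We have $I-M^2\succeq\beta\Sigma$. The regrouping in Lemma 5, and Lemma 6 in an eigenbasis of $M$, therefore show that on every sample path

$$\beta\sum_{t=1}^\ell f_t\cdot\Sigma f_t\le\sum_{j,t=0}^{\ell-1}\Delta_j\cdot M^{|t-j|}\Delta_t\le2V(U).$$

The difference $d_t=e_t-f_t$ satisfies $d_1=0$ and $d_{t+1}=Md_t+(T_t-M)e_t$. Given the past, the last term has mean zero and second moment at most $\lambda^2e_t\cdot\Sigma e_t$. Hence

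$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-\beta\,\mathbb E[d_t\cdot\Sigma d_t]+\lambda^2\,\mathbb E[e_t\cdot\Sigma e_t].$$

Since $\mathbb EL_0=\sum_t\mathbb E[e_t\cdot\Sigma e_t]$ and $\lambda^2/\beta\le1/3$, summing gives $\sum_t\mathbb E[d_t\cdot\Sigma d_t]\le\frac13\mathbb EL_0$. The triangle inequality now yields

$$(1-3^{-1/2})\sqrt{\mathbb EL_0}\le\sqrt{2\,\mathbb EV(U)/\beta},$$

and $2(1-3^{-1/2})^{-2}<12$. ∎

## 6. Conclusion

For gradient descent on a stationary Markov source, the projection of Herbster and Warmuth protects against irreversibility, and its worst-case value is the sector constant. Our upper bounds use only the Hilbert space structure of $H$, with the spectral theorem in place of diagonalization. They therefore also apply to kernel feature spaces and general state spaces.

Three questions remain open. We do not know the best constant for reversible sources. Random reshuffling of a fixed data set is one particular source driven by an irreversible chain, and it may cost much less than that chain's price. Finally, our proofs rely on the linearity of GD, so they do not say when the weight clipping of the exponentiated gradient algorithms can be omitted.
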